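# Uniform bounds for the modes of the negative binomial distribution of order *k*, type I, and an eventually exact formula for rational *p*

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Two-sided bounds are obtained for the modes of the negative binomial distribution of order $k$, type I, for all $k,r\ge2$ and $0<p<1$. Every mode other than $kr$ lies within $Cp^k/((r-1)(1-p))$ of an explicit interval of length one, where $C$ is an absolute constant which we do not evaluate. This is the first step of an expansion to any order, uniform in all three parameters. The value $kr$ is a mode exactly when $p$ is at least a certain threshold. For each rational $p$, an explicit formula is shown to give the unique mode for all but finitely many pairs $k,r\ge 2$, extending a formula known for $p=1/2$. A second formula does the same for almost every $p$.

## 1. Introduction and summary

The waiting time $X$ for the $r$-th non-overlapping run of $k$ successes, in independent trials with success probability $p=1-q$, has the negative binomial distribution of order $k$, type I, written $NB_{k,I}(r,p)$. We work with the shifted probabilities $P_v=P(X=kr+v)$, which vanish for $v<0$. They are generated by

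$$\sum_{v\ge0}P_vz^v=G(z)^r,\qquad G(z)=\frac{p^k}{1-A(z)},\qquad A(z)=\sum_{j=1}^kqp^{j-1}z^j, \tag{1.1}$$

and satisfy the recurrence of Philippou and Georghiou (1989),

$$vP_v=q\sum_{j=1}^k\bigl(v+j(r-1)\bigr)p^{j-1}P_{v-j}. \tag{1.2}$$

A mode is a value $m$ maximizing $P(X=m)$. The case $k=1$ is classical. Shao and Fu (2016) showed that $m=k$ for $r=1$ and treated three cases with $p=1/2$. Put

$$\mu=G'(1)=\frac{1-p^k}{qp^k}-k,\qquad a=(r-1)\mu .$$

The best general results known to us are those of Georghiou, Philippou and Psillakis (2017). For $k,r\ge2$ they proved

$$m\le kr+\lfloor a\rfloor,\qquad\text{and}\qquad m\ge kr+\lfloor\rho\rfloor\ \text{ if } p\le (r-1)/r, \tag{1.3}$$

where $\rho$ is defined through a quadratic equation. They deduced that $m=kr+a-1$ when $p=1/2$ and $(k,r)\ne(2,2)$. The gap in (1.3) is unbounded: for $p=(r-1)/r$ and large $k$ one has $\rho=a-(r-1)$. No lower bound is given there for $p>(r-1)/r$.

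Define

$$c=\frac pq-\omega,\qquad \omega=\frac{p^k\left[\binom{k+1}2q^2-p+(1+kq)p^{k+1}\right]}{q\left[1-(2k+1)qp^k-p^{2k+1}\right]}. \tag{1.4}$$

In Section 2 we prove that, for all $k,r\ge2$ and $0<p<1$, every mode $m\neq kr$ satisfies

$$a-c-1-\frac{Cp^k}{(r-1)q}\ \le\ m-kr\ \le\ a-c+\frac{Cp^k}{(r-1)q}, \tag{1.5}$$

with $C$ an absolute constant. Throughout the range $p\le(r-1)/r$ this window has bounded length. Theorem 2.1 refines (1.5) to any order, and Theorem 2.2 describes when $kr$ is a mode. Theorem 2.3 shows that, for every rational $p$,

$$m=kr+\lceil a-c\rceil-1\quad\text{for all but finitely many pairs } k,r\ge2. \tag{1.6}$$

We do not evaluate $C$, and the proof of (1.6) gives no bound on the size of the exceptional pairs. For small parameters, therefore, (1.2) and (1.3) remain the practical tools.

For fixed $k,p$ and $r\to\infty$, the location in (1.5) is the one predicted by the classical rule that the mean exceeds the mode by about $\kappa_3/(2\kappa_2)$, the $\kappa_i$ being cumulants. See Haldane (1942) and Hall (1980). In the Poisson limit, $c+1$ tends to a constant found numerically by Mane (2023, eq. (4.7)). The new point in (1.5) is its uniformity: it covers, for instance, $r=2$ and $k\to\infty$, where the distribution is far from normal.

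The proof iterates an integration by parts of Stein's type, related to the zero-bias identity of Goldstein and Reinert (1997). The step from (1.5) to (1.6) uses the Subspace Theorem in the manner of Corvaja and Zannier, as presented by Bilu (2009, Section 4). Its prototype is the theorem of Mahler (1957) on fractional parts of powers of a rational number.

From now on $k,r\ge2$ and $0<p<1$.

## 2. Main results

We first state the three theorems and then prove them. Put

$$s=r-1,\qquad \ell=1+p+\dots+p^{k-1},\qquad N=s(p^{-k}-1),$$

so that $1\le\ell\le\min(k,1/q)$ and $\ell/N=p^k/(sq)$. Let $J$ and $I$ be random variables with

$$P(J=j)=f_j=qp^{j-1}(1+j/\mu)\quad(1\le j\le k),\qquad P(I=i)=F_i/b\quad(i\ge0),$$

where $F_i=P(J>i)$ and $b=EJ$. The $f_j$ sum to one because $A'(1)=p^k\mu$. We shall see that $EI=c$. Write $V=E(I-c)^2$ and $S=E(I-c)^3$.

**Theorem 2.1:** *There are numbers $c_0,c_1,\dots$ depending only on $k$ and $p$, and constants $C_n$ depending only on $n$, such that the following holds. For every $n\ge0$ we have $|c_n|\le C_n\ell^{n+1}$, and every mode $m\ne kr$ of $NB_{k,I}(r,p)$ satisfies*

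$$\xi_n-1-\frac{C_n\ell}{N^{n+1}}\ \le\ m-kr\ \le\ \xi_n+\frac{C_n\ell}{N^{n+1}},\qquad \xi_n:=a-\sum_{j=0}^n\frac{c_j}{a^j}.$$

*The first two coefficients are $c_0=c$ and*

$$c_1=\frac{p^k}{2b}\bigl[V(2\mu+2c+1)-S\bigr].\qquad\square$$

The case $n=0$ is (1.5).

**Theorem 2.2:** *There is a number $p^*=p^*(k,r)\in((r-1)/r,1)$ such that $kr$ is not a mode for $p<p^*$, is one of several modes for $p=p^*$, and is the only mode for $p>p^*$. The number $y=k(r-1)\log(1/p^*)$ satisfies*

$$ye^y\ge k/2,\qquad e^{2y}\le1+24k^2y .$$

*Hence $p^*\to1$ as $k+r\to\infty$, and $y=\log k+O(\log\log k)$ as $k\to\infty$, uniformly in $r$.* □

When $p\le(r-1)/r$ we have $p^k/(sq)\le1$, so the two theorems give

**Corollary 2.1:** *If $p\le(r-1)/r$, every mode satisfies $|m-kr-a+c|\le1+C_0$.* □

**Theorem 2.3:** (a) *Let $p$ be rational. For all but finitely many pairs $(k,r)$, the mode is unique and equals $kr+\lceil a-c\rceil-1$.*

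(b) *For Lebesgue-almost every $p$, and all but finitely many pairs $(k,r)$, the mode is unique and equals $kr+\lfloor a-c-c_1/a\rfloor$.*

*In both parts the exceptional pairs depend on $p$.* □

**Remark 2.1:** For $p=1/2$, the number $a$ is an integer and $0<c<1$, so the formula in (a) becomes the known $kr+a-1$. For $p=3/5$, $k=5$ and $r=2,3,4,5$ it gives $33,63,93,122$, in agreement with Table 1 of Georghiou, Philippou and Psillakis (2017). Exceptions do occur: for $p=3/5$, $k=2$, $r=4$ it gives $15$, while the mode is $14$. □

We begin the proofs with some elementary facts. Write $D=z\,d/dz$, $f(z)=\sum f_jz^j$, and $F(z)=\sum F_iz^i=(1-f)/(1-z)$. Let $\nu(z)=\sum_{j=1}^k\nu_jz^j$, where $\nu_j=jp^{j-1}/\sum_{i=1}^k ip^{i-1}$. Then

$$f=A+p^k\nu,\qquad \frac{DG}{G}=\mu\nu G=\mu-\mu\,\frac{1-f}{1-A}. \tag{2.1}$$

In $\ell^2=\sum_{0\le i,j<k}p^{i+j}$, the terms with $i+j<k$ sum to $\sum_{j\le k}jp^{j-1}$, and they make up at least half of the total. Therefore

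$$\ell^2/2\le\sum_{j=1}^kjp^{j-1}\le\ell^2,\qquad N\ell/2\le a\le N\ell. \tag{2.2}$$

Since $f_j\ge qp^{j-1}$ for $j\le k$, we have $F_i\le p^i$, and so $b\le\ell$. Also $b\ge\ell/2$, because $f$ is a mixture of the law $A/A(1)$, whose mean is at least $\ell/2$, and its size-biased version $\nu$.

Taking differences shows that $q\mu F_i=p^i(p^{-k}-q(k-i))-1$ for $0\le i\le k$. Summation gives

$$q^2p^k\mu b=1-(2k+1)qp^k-p^{2k+1},$$

$$q^3\mu\sum_i\Bigl(\frac pq-i\Bigr)F_i=\binom{k+1}2q^2-p+(1+kq)p^{k+1}.$$

Thus $EI=c$, as claimed.

Let $M=\max_vP_v$. Then

$$\operatorname{Var}X=r\mu bp^{-k}\le rq\ell^3p^{-2k},\qquad M^2(1+12\operatorname{Var}X)\ge1. \tag{2.3}$$

The variance is found by differentiating (2.1) at $z=1$. The last inequality is standard: add an independent uniform variable on $(0,1)$ to $X$, and note that a density bounded by $M$ has variance at least $1/(12M^2)$.

Let $H_v$ be the coefficient of $z^v$ in $G^s$. By (2.1),

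$$vH_v=a\sum_j\nu_jP_{v-j}\le aM. \tag{2.4}$$

For a mode $m$, write $v_0=m-kr$. From $G^s=p^{-k}(1-A)G^r$ we get $H_{v_0}\ge M$. Hence $v_0\le a$, which is the upper bound in (1.3).

Theorem 2.1 requires three lemmas. Until the end of its proof, all implied constants are independent of $k,r,p$. For a power series $h=\sum h_iz^i$ and an integer $\kappa\ge0$, put

$$\|h\|_\kappa=\sum_i|h_i|(1+i/\ell)^\kappa .$$

These norms are submultiplicative. Write $h\preceq\lambda$ if $\|h\|_\kappa=O_\kappa(\lambda)$ for every $\kappa$. Write $h\preceq^*\lambda$ if $h=\alpha(1-z)+\tilde h$ with a constant $\alpha=O(\ell\lambda)$ and $\tilde h\preceq\lambda$. Define

$$\beta=\frac bF,\qquad Uh=\bigl(h-h(1)\bigr)\frac{1-A}{1-f}.$$

**Lemma 2.1:** *We have $(1-z)\nu\preceq1/\ell$ and $\beta\preceq^*1$. If $h\preceq^*\lambda$, then $Uh\preceq^*\lambda$ and $Dh\preceq\ell\lambda$.*

**Proof of Lemma 2.1:** For $0\le i\le k$ we have $qi=(1-p^k)i/\ell\ge i/\ell-1$, since $kp^k\le\ell$. So $p^i\le e^{1-i/\ell}$. Together with (2.2) and $q\le1/\ell$, this gives $A,\nu,f\preceq1$ and $F\preceq\ell$. It also shows that

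$$(1-pz)A=qz(1-p^kz^k)\quad\text{and}\quad(1-pz)\nu=\frac{\sum_{j=1}^kp^{j-1}z^j-kp^kz^{k+1}}{\sum_{j=1}^kjp^{j-1}}$$

are $\preceq1/\ell$. As $1-z=(1-pz)-qz$, the series $(1-z)A$, $(1-z)\nu$ and $(1-z)f$ are all $\preceq1/\ell$.

Put $\theta=1/(4\ell)$ and $g=f-\theta zF$, so that $g\preceq1$. By (2.1) and (2.2), for $1\le j\le k$,

$$f_j\ge p^{j-1}\Bigl(\frac{1-p^k}{\ell}+\frac{p^kj}{\ell^2}\Bigr)\ge F_{j-1}\frac{\min(j,\ell)}{\ell^2}.$$

The negative coefficients of $g$ therefore have total absolute value at most $\sum_{j\ge1}(\theta-j/\ell^2)_+\le1/32$. Since $g(1)=1-\theta b\le7/8$, we get $\|g\|_0\le15/16$. Convexity of $x^\kappa$ then yields

$$\|g^i\|_\kappa\le i^\kappa\|g\|_\kappa(15/16)^{i-1}\qquad(i\ge1),$$

so $1/(1-g)\preceq1$. Because $1-g=(1-z+\theta z)F$, it follows that

$$\psi:=\frac fF=\frac{(1-z)f+\theta zf}{1-g}\preceq\frac1\ell .$$

Now $1/F=1-z+\psi$ and $b\le\ell$, whence $\beta\preceq^*1$.

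Finally let $h=\alpha(1-z)+\tilde h\preceq^*\lambda$. Both $Dh=-\alpha z+D\tilde h$ and

$$\hat h:=\frac{h-h(1)}{1-z}=\alpha-\sum_iz^i\sum_{j>i}\tilde h_j$$

have $\kappa$-norm at most $2^\kappa|\alpha|+\ell\|\tilde h\|_{\kappa+1}$, so both are $\preceq\ell\lambda$. The identity

$$Uh=h-h(1)+\hat h\,\bigl[\psi(1-A)-(1-z)A\bigr]$$

completes the proof, since the bracket is $\preceq1/\ell$. □

**Lemma 2.2:** *For every $\eta>0$ there is $N_0$, depending only on $\eta$, such that $N\ge N_0$ and $v_0\ge1$ imply $v_0\ge(1-\eta)a$.*

**Proof of Lemma 2.2:** Only terms with $j\le v$ contribute to (1.2), so $P_v\le rq\sum_{i<v}P_i$ for $v\ge1$. Hence

$$M\le rq\,z^{-v_0}G(z)^r\qquad(0<z\le1). \tag{2.5}$$

Fix an absolute constant $\tau\in(0,1/2]$ so small that $\sqrt{13}\,r^{3/2}(2e^2)^r\tau^{r-1}<1$ for all $r\ge2$.

*Case 1: $p^k>\tau$.* Here $rq\le2N/\ell$ and $\operatorname{Var}X\le2N\ell^2/\tau$. The non-constant coefficients of $\log G$ are non-negative. The inequality $e^{-x}\le1-x+x^2/2$ for $x\ge0$ therefore gives

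$$G(e^{-t})^r\le\exp\bigl(-tr\mu+\tfrac12t^2\operatorname{Var}X\bigr)\qquad(t\ge0).$$

If $v_0<(1-\eta)a$, take $z=e^{-t}$ with $t=\eta a/\operatorname{Var}X$ in (2.5). This gives $M\le(2N/\ell)e^{-\eta^2\tau N/16}$. On the other hand, (2.3) gives $M\ge\sqrt\tau/(5\ell\sqrt N)$ for $N\ge1$. These bounds are incompatible for large $N$.

*Case 2: $p^k\le\tau$.* By (2.3), $M\ge qp^k/\sqrt{13r}$. At $z=1/(1+q)$ we have $A(z)\le1/2$. If $v_0\le2r/q$, then (2.5) gives $M\le rq(2e^2p^k)^r$, contrary to the choice of $\tau$. So $v_0>2r/q$.

Put $d=a-v_0\ge0$ and $\delta_j=1-P_{v_0-j}/M\ge0$. Equation (1.2) at $v_0$ reads

$$\sum_{j=1}^kqp^{j-1}(v_0+js)\delta_j=p^kd,$$

so that $r\sum_{j=1}^kqp^j\delta_j\le rp^kd/v_0\le qp^kd/2$. Subtracting $p$ times (1.2) at $v_0$ from (1.2) at $v_0+1$ gives

$$\begin{aligned}0\ge(v_0+1)(P_{v_0+1}-P_{v_0})&=(rq-1)M+r\sum_{j=1}^{k-1}qp^jP_{v_0-j}-qp^k(v_0+ks)P_{v_0-k}\\&\ge M\Bigl[p^k(qd-1)-r\sum_{j=1}^{k-1}qp^j\delta_j\Bigr]\ \ge\ Mp^k(qd/2-1).\end{aligned}$$

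Thus $d\le2/q\le4\ell\le8a/N$, which is at most $\eta a$ for large $N$. □

For a real number $d$, define the series

$$h^{(0)}=(D+d)\beta,\qquad h^{(j+1)}=(D+d)Uh^{(j)},$$

and put $Q_j(d)=h^{(j)}(1)$. By Lemma 2.1 and induction, $h^{(j)}$ is a polynomial in $d$ of degree at most $j+1$. Its coefficient of $d^i$ does not involve $r$ and is $\preceq^*\ell^{j+1-i}$, with constants depending on $j$. Consequently the polynomials

$$\pi_j(x)=\ell^{-j-1}Q_j(\ell x)$$

have coefficients $O_j(1)$. Since $1/\beta$ is the generating function of $I$, we have $\pi_0(x)=x-c/\ell$. Put $\varepsilon=\ell/a$, so that $1/N\le\varepsilon\le2/N$.

**Lemma 2.3:** *Suppose that $N\ge1$ and $v_0\ge3a/4$. Let $v\in\{v_0,v_0+1\}$ and $x=(a-v)/\ell$. Then $H_v>0$ and, for every $n\ge0$,*

$$\frac{ab}{p^k\ell H_v}(P_v-P_{v-1})=\sum_{j=0}^n\pi_j(x)\varepsilon^j+O_n\bigl((1+|x|)^{n+2}\varepsilon^{n+1}\bigr). \tag{2.6}$$

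**Proof of Lemma 2.3:** Put $d=a-v$, and let $\langle h\rangle=\sum_ih_iH_{v-i}$ be the coefficient of $z^v$ in $hG^s$. Extracting that coefficient from $D(hG^s)$ and using (2.1), we find

$$a\Bigl\langle h\,\frac{1-f}{1-A}\Bigr\rangle=\langle(D+d)h\rangle .$$

Applied to $\beta$ and to $Uh^{(j)}$, this identity gives

$$abp^{-k}(P_v-P_{v-1})=\langle h^{(0)}\rangle,\qquad\langle h^{(j)}\rangle=Q_j(d)H_v+a^{-1}\langle h^{(j+1)}\rangle .$$

Therefore

$$abp^{-k}(P_v-P_{v-1})=H_v\sum_{j=0}^nQ_j(d)a^{-j}+a^{-n-1}\langle h^{(n+1)}\rangle .$$

We know that $h^{(n+1)}\preceq^*(\ell+|d|)^{n+2}$. It is thus enough to prove that $H_v\ge M/4$, and that $\langle h\rangle=O(\lambda M)$ whenever $h\preceq^*\lambda$.

We already have $H_{v_0}\ge M$. By (2.4),

$$\sum_j\nu_j(M-P_{v_0-j})=M-v_0H_{v_0}/a\le M/4.$$

Since $P_{v_0}=M$ and $\nu_{j+1}\le2\nu_j$ for $j\ge1$, it follows that $\sum_j\nu_j(M-P_{v_0+1-j})\le M/2$. Using (2.4) again, and $1\le v_0\le a$, we obtain $H_{v_0+1}\ge aM/(2v_0+2)\ge M/4$.

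Next, for all $i\ge0$,

$$H_{v-i}\le8M(1+i/\ell). \tag{2.7}$$

For $i\le v/2$ this follows from (2.4). For $i>v/2$ we have $N\le8i/\ell$ by (2.2), and $H_{v-i}\le p^{-k}P_{v-i}\le(1+N)M$ because $G(0)=p^k$.

Let $h=\alpha(1-z)+\tilde h\preceq^*\lambda$. By (2.7), $|\langle\tilde h\rangle|\le8M\|\tilde h\|_1=O(\lambda M)$. Differencing (2.4) gives

$$v\,|H_v-H_{v-1}|\le aM\|(1-z)\nu\|_0+H_{v-1}.$$

Since $v\ge3a/4\ge3\ell/8$, Lemma 2.1 and (2.7) show that $\langle1-z\rangle=O(M/\ell)$. Hence $\langle h\rangle=O(\lambda M)$. □

**Proof of Theorem 2.1:** As $\pi_0(x)=x-c/\ell$, there is a unique formal series $x=\sum\gamma_j\varepsilon^j$ solving $\sum_j\pi_j(x)\varepsilon^j=0$. Each $\gamma_j$ is a universal polynomial in the coefficients of $\pi_0,\dots,\pi_j$, so $\gamma_j=O_j(1)$. Define

$$c_j=\ell^{j+1}\gamma_j,\qquad x_n=\sum_{j=0}^n\gamma_j\varepsilon^j.$$

Then $\xi_n=a-\ell x_n$, $c_0=c$ and $c_1=-Q_1(c)$.

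Fix $n$ and let $v_0\ge1$. If $N$ is below any given constant depending only on $n$, then

$$|v_0-\xi_n|\le a+\ell|x_n|=O_n(\ell N^{-n-1}),$$

as required. So we may assume that $N$ is large.

Let $\eta\le1/4$ be an absolute constant, chosen below. By Lemma 2.2, $(1-\eta)a\le v_0\le a$, so Lemma 2.3 applies. Take $v=v_0+1$. Then $x\ge-1$ and $(1+|x|)\varepsilon\le\eta+2\varepsilon$. The left side of (2.6) is non-positive, and the case $n=0$ gives

$$x\le c/\ell+K(\eta+2\varepsilon)(1+|x|),$$

with $K$ absolute and independent of $\eta$. Choose $\eta$, and then $N$ large, so that $K(\eta+2\varepsilon)\le1/2$. It follows that $x=O(1)$ for $v=v_0+1$, and hence also for $v=v_0$.

Put $\Psi(x)=\sum_{j\le n}\pi_j(x)\varepsilon^j$. By construction $\Psi(x_n)=O_n(\varepsilon^{n+1})$. For large $N$ we have $\Psi'\ge1/2$ on a bounded interval containing $x_n$ and both values of $x$. The left side of (2.6) is non-negative at $v_0$ and non-positive at $v_0+1$. Hence

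$$\frac{a-v_0}{\ell}\ge x_n-O_n(\varepsilon^{n+1}),\qquad\frac{a-v_0-1}{\ell}\le x_n+O_n(\varepsilon^{n+1}),$$

and these are the asserted bounds.

It remains to compute $c_1$. Take $d=c$ and $z=e^t$, so that $D=d/dt$. From $-\log\beta=ct+Vt^2/2+St^3/6+\cdots$ we get $h^{(0)}=-\beta\,(Vt+St^2/2+\cdots)$. Therefore

$$Uh^{(0)}=\frac{p^k\beta\,h^{(0)}}{b(1-e^t)G}=\frac{p^k}b\Bigl[V+\bigl(\tfrac12S-V(\mu+2c+\tfrac12)\bigr)t+\cdots\Bigr].$$

Applying $D+c$ at $t=0$ gives $Q_1(c)$, and with it the stated value of $c_1$. □

**Proof of Theorem 2.2:** Let $W_i>0$ be the probability that $i$ trials contain no run of $k$ successes. By monotone coupling, $W_i$ is non-increasing in $p$. For $j\ge1$, the first run ends at trial $k+j$ with probability $W_{j-1}qp^k$. Thus

$$\sum_v\frac{P_v}{P_0}z^v=\Bigl(1+q\sum_{j\ge1}W_{j-1}z^j\Bigr)^r,$$

and each ratio $P_v/P_0$ with $v\ge1$ is strictly decreasing in $p$. So is $\Gamma(p)=\max_{v\ge1}P_v/P_0$. The function $\Gamma$ is continuous, since $P_v\le r\mu/v$ makes it locally a maximum of finitely many polynomials.

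We have $\Gamma\ge P_2/P_0=rq+\binom r2q^2>rq$. If $X-kr=v\ge1$, one of its $r$ independent summands is positive, so $P_v\le rqp^k$ and $\Gamma\le rqp^{-ks}$. Hence $\Gamma=1$ at exactly one point $p^*$, which lies in $((r-1)/r,1)$. This proves the first assertion.

At $p=p^*$ we get $e^{-y}\le rq\le2y/k$, where we used $q\le\log(1/p)$. Also $M=p^{kr}$ there, so (2.3) gives

$$1\le e^{-2y}(1+12rqk^3)\le e^{-2y}(1+24k^2y).$$

The last inequality implies $y=O(\log k)$, so $p^*\to1$ as $k+r\to\infty$. Substituting $y=O(\log k)$ back into both inequalities gives the asymptotic formula. □

**Remark 2.2:** Georghiou, Philippou and Psillakis (2017) computed that $m=kr$ for $2\le k,r\le5$ at $p=0.9$, $0.95$ and $0.99$, and suggested that this holds for all $p\ge0.9$. By Theorem 2.2, their computation at $p=0.9$ already implies it. □

For Theorem 2.3 we also need the sign and size of $c_1$.

**Lemma 2.4:** $c_1/a\ge q^4p^{k+1}/s$.

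**Proof of Lemma 2.4:** Let $B_n=E\binom Jn$. We first show, by a standard sign-change argument, that $B_nB_{n+2}\le B_{n+1}^2$ for $n\ge1$. We may assume $B_{n+1}>0$.

For $0<t<1$, the sums $\sum_j\binom jit^j=t^i/(1-t)^{i+1}$ form a geometric progression in $i$. Choose $\gamma>0$ and $t$ so that $\sum_j\binom ji\gamma t^j=B_i$ for $i=n,n+1$. Since $(f_j)$ is log-concave, the integers with $f_j>\gamma t^j$ form an interval $[j_1,j_2]$. Hence

$$\sum_j(f_j-\gamma t^j)\binom jn(j-j_1)(j-j_2)\le0 .$$

The polynomial factor is a linear combination of $\binom jn$, $\binom j{n+1}$ and $\binom j{n+2}$, with positive last coefficient. This gives $B_{n+2}\le B_{n+1}^2/B_n$.

Put $\alpha_n=E\binom In=B_{n+1}/b$, so that $\alpha_1=c>0$. We have just shown that $\alpha_2\le c^2$ and $c\alpha_3\le\alpha_2^2$. By the Cauchy–Schwarz inequality,

$$6\alpha_2+2c=\frac{E[J(J-1)^2]}b\ge\Bigl(\frac{E[J(J-1)]}b\Bigr)^2=4c^2 .$$

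Expressing $V$ and $S$ through the $\alpha_n$, we find

$$\begin{aligned}S-V(2c+1)&=6(\alpha_3-c\alpha_2)+4(\alpha_2-c^2)(1-c)\\&\le(\alpha_2-c^2)(6\alpha_2+4c-4c^2)/c\ \le\ 0 .\end{aligned}$$

So $c_1/a\ge p^kV/(sb)$. Finally, $V\ge P(I=0)P(I=1)=F_1/b^2\ge qp/b^2$ and $b\le1/q$. □

We use the Subspace Theorem of Schmidt and Schlickewei in the following form [Bilu (2009), Theorem 2.3′]. Let $\Sigma$ be a finite set of places of $\mathbb Q$ containing $\infty$. For each $l\in\Sigma$, let $L_{1,l},\dots,L_{n,l}$ be linearly independent rational linear forms in $n$ variables. Let $\epsilon>0$. Then the non-zero vectors $\mathbf x$ of $\Sigma$-integers satisfying

$$\prod_{l\in\Sigma}\prod_{i=1}^n|L_{i,l}(\mathbf x)|_l\le\operatorname{Ht}(\mathbf x)^{-\epsilon},\qquad\operatorname{Ht}(\mathbf x)=\prod_{\text{all }l}\max_i|x_i|_l,$$

lie in finitely many proper subspaces of $\mathbb Q^n$.

**Proof of Theorem 2.3:** For $p$ in a compact subinterval of $(0,1)$, Theorem 2.2 lets us discard finitely many pairs and assume that $kr$ is not a mode. Theorem 2.1 then gives, for every mode,

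$$\operatorname{dist}(\xi_n,\mathbb Z)>C_n\ell N^{-n-1}\quad\Longrightarrow\quad m=kr+\lfloor\xi_n\rfloor. \tag{2.8}$$

(a) Write $p=u/w$ in lowest terms and put $Z=p^{-k}$. Constants may now depend on $p$. Thus $\ell$ is bounded, and $N$ has the order of $sZ$, which tends to infinity with $k+r$.

Suppose first that $\xi_0=a-c$ is an integer. By Theorem 2.1 and Lemma 2.4, $\xi_0-\xi_1=c_1/a$ is positive and of exact order $1/N$. For large $N$, Theorem 2.1 with $n=1$ therefore gives $\xi_0-2<m-kr<\xi_0$, as required.

By (2.8) with $n=0$, it remains to show that for any constant $K$ only finitely many pairs admit an integer $t$ with

$$0<|\xi_0-t|\le K/(sZ). \tag{2.9}$$

Suppose that there are infinitely many. The rationals $\mu$ and $c$ do not involve $s$, and their denominators are at most $e^{O(k)}$. So (2.9) forces $s\le Z^{T-1}$ for some fixed integer $T$. In particular, $k\to\infty$ along these pairs.

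Expanding the denominator in (1.4) as a geometric series gives

$$wq\,\omega=\sum_{i=1}^TR_i(k)Z^{-i}+O\bigl(k^{O(1)}Z^{-T-1}\bigr),$$

where the $R_i$ are fixed polynomials with rational coefficients. We omit the indices for which $R_i$ vanishes identically. The number $Y=wq(t+sk)+ws+u$ is an integer, and

$$wq(\xi_0-t)=wsZ-Y+wq\,\omega. \tag{2.10}$$

Since $sZ\le Z^T$, we obtain

$$wsZ-Y+\sum_iR_i(k)Z^{-i}=O\bigl(1/(sZ)\bigr). \tag{2.11}$$

Let $\Sigma$ consist of $\infty$ and the primes dividing $uw$ or a denominator of a coefficient of some $R_i$. Consider the vectors of $\Sigma$-integers

$$\mathbf x=\bigl(Y,\ sZ,\ (R_i(k)Z^{-i})_i\bigr).$$

At each place of $\Sigma$ take the coordinate forms, except that at $\infty$ the first coordinate is replaced by the form on the left of (2.11).

We have $\prod_{l\in\Sigma}|Z|_l=1$, while $|Y|_l\le1$ and $|s|_l\le1$ at finite places. The double product is therefore at most

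$$O\bigl(1/(sZ)\bigr)\cdot s\cdot k^{O(1)}\le Z^{-1/2}$$

for large $k$. As $\operatorname{Ht}(\mathbf x)\le e^{O(k)}$, the Subspace Theorem applies. Some fixed non-trivial rational relation

$$\lambda Y+\lambda'sZ+\sum_i\lambda_iR_i(k)Z^{-i}=0$$

thus holds for infinitely many of our pairs.

Let $l$ be a prime dividing $w$. Then $Y$ and $sZ$ are $l$-adic integers and $|Z^{-1}|_l\ge2^k$. Moreover, $k^{-O(1)}\le|R_i(k)|_l\le O(1)$ for large $k$. If some $\lambda_i$ were non-zero, the term with the largest such $i$ would eventually exceed every other term in $l$-adic absolute value, which is impossible. So all the $\lambda_i$ vanish, and $Y/(sZ)$ is constant on these pairs.

By (2.11) this constant is $w$. Now (2.10) gives $\xi_0-t=\omega\sim qk^2/(2Z)$, which contradicts (2.9) as $k\to\infty$. This proves (a).

(b) Fix $[p_0,p_1]\subset(0,1)$, and let constants depend on this interval. On it,

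$$C_1\ell N^{-2}\le\delta:=\frac{C_1p_1^{2k}}{s^2(1-p_1)^2}.$$

The function $1/\mu=p^k/(q\sum_{j\le k}jp^{j-1})$ and its derivative in $p$ are bounded uniformly in $k$. Hence $f_j$ and its derivative are $O(j^2p_1^j)$. It follows that $b\ge1$, $c$, $V$ and $S$ are bounded and have bounded derivatives. The same is then true of

$$\frac{c_1}a=\frac{p^k}{2sb}\Bigl(2V+\frac{V(2c+1)-S}{\mu}\Bigr).$$

On the other hand, $a=s\sum_{i=1}^k(p^{-i}-1)$ is decreasing and convex in $p$, with $|da/dp|\ge sk$. Apart from finitely many pairs, therefore, $\delta\le1/2$ and $1/2\le d\xi_1/da\le2$. In any unit interval of values of $a$, the set where $\operatorname{dist}(\xi_1,\mathbb Z)\le\delta$ then has measure at most $16\delta$.

The density $|dp/da|$ is monotone, is at most $1$, and has integral at most $1$. Its suprema over consecutive unit intervals thus sum to at most $2$. So the set of $p\in[p_0,p_1]$ with $\operatorname{dist}(\xi_1,\mathbb Z)\le\delta$ has measure at most $32\delta$.

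These bounds are summable over $k$ and $r$. The Borel–Cantelli lemma and (2.8) with $n=1$ prove the claim for almost every $p\in[p_0,p_1]$. Countably many such intervals cover $(0,1)$. □

**Remark 2.3:** The factor $p^k/(r-1)$ in (1.5) cannot be replaced by one of smaller order. Fix a non-degenerate closed interval in $(0,1)$. For all but finitely many pairs $(k,r)$, the continuous function $(\xi_0+\xi_1)/2=a+O(1)$ takes an integer value $t$ at some $p$ in this interval, and $kr$ is not a mode there. For large $k+r$, Theorem 2.1 with $n=1$ and Lemma 2.4 give $m-kr<t$ at this $p$. Hence

$$m-kr\le t-1\le a-c-1-\frac{q^4p^{k+1}}{2(r-1)}.\qquad\square$$
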